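\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\def\thesection{\arabic{section}}
\def\thesubsection{\arabic{section}.\arabic{subsection}}
\makeatletter\renewcommand{\p@subsection}{}\makeatother
\renewcommand{\vec}{\mathbf}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title{Hamiltonian coexistence networks without Pfaffians --
How contraction reduces them to the rock-paper-scissors game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network is a coexistence network if its antisymmetric adjacency matrix has a
strictly positive kernel vector for every choice of positive edge weights.
Geiger, Knebel, and Frey showed that a Hamiltonian network of odd size has this
property exactly when its interior edges obey two parity conditions. Here we give
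a short proof of their theorem that needs only elementary linear algebra. The two
conditions force some node to have just two neighbors. Merging this node with its
neighbors preserves the conditions, and induction leads down to the
rock-paper-scissors game. If a condition fails, one explicit choice of weights and
a limit rule out robust coexistence. We also show that every connected coexistence
network, Hamiltonian or not, has odd size and a one-dimensional kernel.
\end{abstract}

\maketitle

\section{Introduction}

\textit{Coexistence networks.}
The antisymmetric Lotka-Volterra equation (ALVE) governs a population whose
members play a symmetric zero-sum game. All strategies survive precisely when the
payoff matrix has a strictly positive kernel
vector~\cite{Akin1984,Hofbauer1998,Knebel2013}. For some games, such as
rock-paper-scissors, the signs of the payoffs already guarantee such a vector.
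Geiger, Knebel, and Frey~\cite{Geiger2018} named the corresponding directed graphs
\textit{coexistence networks}. Their main theorem characterizes the Hamiltonian
ones of odd size by a cycle condition and a crossing condition.

\textit{The approach through Pfaffians.}
The proof in Ref.~\cite{Geiger2018} writes a kernel vector in terms of Pfaffians
of principal submatrices, a description that also underlies Kaplansky's criterion
for completely mixed symmetric games~\cite{Kaplansky1995}. It then determines which
sets of interior edges extend to a near-perfect matching, and with which sign.
Single edges, non-crossing families, and several kinds of crossing families are
treated separately. We know of no other proof of the theorem. Later work on the
subject includes Ref.~\cite{Knebel2020} and the dissertation~\cite{Geiger2021},
whose full texts we have not compared with the present argument.

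\textit{This work: a proof by contraction.}
We prove both directions of the theorem directly from the kernel equations. No
Pfaffians, matchings, or signs of permutations occur, and no result of
Ref.~\cite{Geiger2018} is assumed. The key observation is that the two conditions
leave some node untouched by interior edges. Such a node can be eliminated by
adding two rows of the kernel equations.

\textit{Origin of the tools.}
Merging a node of degree two with both neighbors is the bicontraction familiar from
matching theory~\cite{Lovasz1986}. V\'egh and von Stengel use it for signed
matchings in directed graphs~\cite{Vegh2015}. Letting matrix entries tend to zero
is a standard device in the study of sign patterns~\cite{Brualdi1995}. The cyclic
form of the conditions that we use is implicit in Ref.~\cite{Geiger2018}, and our
proof of necessity examines the same two configurations as the proof given there.

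\textit{Organization of this manuscript.}
Section~\ref{sec:alve} fixes the notation, Section~\ref{sec:conditions} states the
theorem, and Section~\ref{sec:proof} contains its complete proof.
Section~\ref{sec:kernel} is an independent addition that answers the question of
Ref.~\cite{Geiger2018} about degenerate kernels. Section~\ref{sec:summary}
concludes.

\section{The ALVE and coexistence networks}
\label{sec:alve}

\textit{Weighted networks.}
A \textit{network} $\mathcal N$ is a directed graph on the nodes $1,\dots,S$ with no
loops and at most one edge between any two nodes. Positive weights $w(u\to v)$ on
its edges define an antisymmetric matrix $A$ by $a_{vu}=-a_{uv}=w(u\to v)$, all
other entries being zero. For $\vec p\in\mathbb R^S$, \textit{row $v$} of the kernel
equation $A\vec p=0$ reads
\begin{equation}\label{eq:row}
\sum_{u:\,u\to v} w(u\to v)\,p_u=\sum_{u:\,v\to u} w(v\to u)\,p_u\ .
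\end{equation}
We call $\mathcal N$ a \textit{coexistence network} if, for every choice of positive
weights, these equations have a solution with all $p_u>0$.

\textit{Relation to the long-time dynamics.}
This definition is equivalent to the dynamical one, by a standard
argument~\cite{Akin1984,Hofbauer1998}. The ALVE is $\dot x_u=x_u(A\vec x)_u$, with
$x_u>0$ and $\sum_u x_u=1$. If $A\vec p=0$ and $\vec p>0$, then $\sum_u p_u\ln x_u$
is conserved. Each of its terms is at most zero, so every $x_u$ stays bounded away
from zero. Conversely, suppose that every $x_u$ stays bounded away from zero. The
time average $\langle\vec x\rangle_t$ over $[0,t]$ then satisfies
$(A\langle\vec x\rangle_t)_u=t^{-1}\ln[x_u(t)/x_u(0)]\to0$, and any of its limit
points is a strictly positive kernel vector.

\section{Hamiltonian coexistence networks}
\label{sec:conditions}

\textit{The coexistence conditions.}
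Suppose that $\mathcal N$ contains the Hamiltonian cycle
$1\to2\to\dots\to S\to1$. Its other edges are called \textit{interior}. An edge
$i\to j$ is \textit{ascending} if $i<j$ and \textit{descending} if $i>j$. Two edges
\textit{cross} if their four endpoints are distinct and alternate around the cycle,
that is, if they meet inside the cycle when drawn as chords of a circle. Only
interior edges can cross.

\begin{theorem}[Geiger, Knebel, and Frey~\cite{Geiger2018}]
Let $S\geq3$ be odd, and let $\mathcal N$ contain the cycle
$1\to2\to\dots\to S\to1$. Then $\mathcal N$ is a coexistence network if and only if
both of the following hold.
\begin{enumerate}
\item \emph{Cycle condition:} $|i-j|$ is odd for each ascending interior edge
$i\to j$, and even for each descending one.
\item \emph{Crossing condition:} $\min(|i-k|,|j-l|)$ is even whenever $i\to j$ and
$k\to l$ cross.
\end{enumerate}
\end{theorem}

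\textit{Illustration of the conditions.}
The running example of Ref.~\cite{Geiger2018} has $S=9$ and the interior edges
$2\to7$, $4\to7$, and $9\to3$. The differences $5$, $3$, and $6$ have the required
parities. The only crossing is that of $2\to7$ with $9\to3$, and $\min(7,4)$ is
even. The example also shows how our proof works. Node $6$ lies on no interior
edge. Merging the nodes $5,6,7$ and renumbering gives a 7-cycle with interior edges
$2\to5$ and $7\to3$. Merging $3,4,5$ next gives a 5-cycle with the interior edge
$5\to3$. Merging $3,4,5$ once more gives the rock-paper-scissors cycle.

\section{Proof of the coexistence conditions}
\label{sec:proof}

\textit{Overview of this section.}
We first write the conditions in a form that does not depend on where the labeling
starts. We then prove sufficiency by induction and necessity by a direct
calculation. Throughout, $S$ is odd.

\subsection{Set-up of the proof}

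Let $d(u,v)\in\{0,\dots,S-1\}$ be the number of steps from $u$ to $v$ along the
Hamiltonian cycle. It equals $v-u$ for $u<v$, and $S-(u-v)$ for $u>v$. Since $S$ is
odd and cycle edges have $d=1$, the cycle condition says that
\begin{equation}\label{eq:C1}
d(i,j)\text{ is odd for every edge }i\to j\ .
\end{equation}

Assume~\eqref{eq:C1}. Any two crossing edges can be named $i\to j$ and $k\to l$ in
such a way that the cyclic order of their endpoints is $i,k,j,l$. Both
$d(i,k)+d(k,j)$ and $d(k,j)+d(j,l)$ are odd, so $d(i,k)$ and $d(j,l)$ have the same
parity. Moreover, $\min(|i-k|,|j-l|)$ is one of these two numbers. This is clear if
$i<k$ and $j<l$. Otherwise, either $k<j<l<i$ and the minimum is $d(j,l)$, or
$l<i<k<j$ and the minimum is $d(i,k)$. Given~\eqref{eq:C1}, the crossing condition
therefore says that
\begin{equation}\label{eq:C2}
d(i,k)\text{ and }d(j,l)\text{ are even whenever }i\to j\text{ and }k\to l
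\text{ cross in the cyclic order }i,k,j,l\ .
\end{equation}
Both \eqref{eq:C1} and \eqref{eq:C2} are invariant under cyclic shifts of the
labels.

\subsection{Sufficiency of the conditions}

\textit{Existence of a free node.}
We call a node \textit{free} if it lies on no interior edge.

\begin{lemma}
If \eqref{eq:C1} and \eqref{eq:C2} hold, then there is a free node $v$ with $1<v<S$.
\end{lemma}

\begin{proof}
Among all descending edges, including $S\to1$, choose $i\to j$ with $i-j$ minimal.
This difference is even by~\eqref{eq:C1}. Suppose that every node $v$ of
$W=\{j+1,j+3,\dots,i-1\}$ lies on an interior edge, and pick one such edge $e_v$ for
each $v$.

The other endpoint of $e_v$ lies in $\{j,\dots,i\}$. Otherwise $e_v$ would cross
$i\to j$, either as $v\to s$ in the cyclic order $v,i,s,j$, or as $r\to v$ in the
cyclic order $i,r,j,v$. Both contradict~\eqref{eq:C2}, because $d(v,i)$ and $d(j,v)$
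are odd.

By the minimality of $i-j$, the edge $e_v$ is thus ascending. Its endpoints differ
by an odd number, which is at least $3$ because $e_v$ is interior. Consequently,
$e_{j+1}$ starts at $j+1$, whereas $e_{i-1}$ ends at $i-1$. Going through $W$ in
increasing order, we therefore find $v,v+2\in W$ with $e_v=(v\to s)$ and
$e_{v+2}=(r\to v+2)$. These two edges cross, since $r<v<v+2<s$. But
$d(r,v)=d(r,v+2)-2$ is odd, which contradicts~\eqref{eq:C2}.
\end{proof}

\textit{Contraction preserves the conditions.}
Let $S\geq5$, assume \eqref{eq:C1} and \eqref{eq:C2}, and let $v$ be as in the Lemma.
Delete $v$ and merge $v-1$ with $v+1$, discarding the edge between these two nodes
if there is one. The remaining cycle edges form a Hamiltonian cycle on $S-2$ nodes,
which we number in the inherited order. For any two nodes that survive and stay
distinct, $d$ drops by $0$ or $2$. Hence \eqref{eq:C1} persists. So does
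\eqref{eq:C2}, because edges that cross after the contraction also crossed before
it, in the same cyclic order. No two edges become opposite, since the two values of
$d$ would be odd and would add up to the odd number $S-2$. Edges may become
parallel, in which case we combine them and add their weights. The result is a
weighted Hamiltonian network $\mathcal N'$ that obeys \eqref{eq:C1}
and~\eqref{eq:C2}.

\textit{Induction on the number of nodes.}
Since $\det A=\det(-A^T)=-\det A$, the matrix $A$ has a nonzero kernel vector.
Sufficiency therefore follows from this claim:
\begin{quote}
If \eqref{eq:C1} and \eqref{eq:C2} hold, then for any positive weights the entries
of a nonzero kernel vector $\vec p$ are either all positive or all negative.
\end{quote}
For $S=3$, the three rows~\eqref{eq:row} say that the entries of $\vec p$ are
positive multiples of one another, so the claim holds.

Let $S\geq5$, and take a free node $v$ with $1<v<S$. For a positive diagonal matrix
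$D$, replacing $A$ by $DAD$ and $\vec p$ by $D^{-1}\vec p$ preserves the network, the
equation $A\vec p=0$, and all signs. By choosing the entries of $D$ at $v\pm1$, we
may assume that both edges at $v$ have weight $1$. Row $v$ then reads
$p_{v-1}=p_{v+1}$. We assign this common value to the merged node and obtain the
vector
\[
\vec p'=(p_1,\dots,p_{v-1},p_{v+2},\dots,p_S)\ .
\]
It is a kernel vector for $\mathcal N'$. Indeed, the rows of the unmerged nodes are
unchanged. The row of the merged node is the sum of rows $v-1$ and $v+1$: in this
sum the two terms $p_v$ cancel, as do the two terms from a discarded edge.
Furthermore, $\vec p'\neq0$. Otherwise all entries of $\vec p$ except $p_v$ would
vanish, and row $v+1$ would give $p_v=0$ as well.

The first and last entries of $\vec p'$ equal $p_1$ and $p_S$ (for $v=S-1$, recall
that $p_{S-2}=p_S$). The induction hypothesis thus gives $p_Sp_1>0$. The conditions
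are invariant under cyclic shifts of the labels, so the same argument gives
$p_up_{u+1}>0$ for every $u<S$. This proves the claim. \hfill$\square$

\subsection{Necessity of the conditions}

\textit{Reduction to the offending edges.}
Let $\mathcal N$ be a coexistence network. Even if some weights are set to zero, $A$
has a kernel vector $\vec p\geq0$ with $\sum_u p_u=1$. To see this, replace the zero
weights by $\varepsilon>0$, take normalized positive kernel vectors, and pass to a
limit point as $\varepsilon\to0$.

Suppose now that one edge violates~\eqref{eq:C1}, or else that \eqref{eq:C1} holds
and two crossing edges violate~\eqref{eq:C2}. Give weight $2$ to the offending edge
or pair, weight $1$ to the cycle edges, and weight $0$ to all other edges. Take
$\vec p$ as above, and read indices modulo $S$. For an offending edge $r\to s$, rows
$r$ and $s$ are
\begin{equation}\label{eq:jump}
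p_{r+1}=p_{r-1}-2p_s\ ,\qquad p_{s+1}=p_{s-1}+2p_r\ .
\end{equation}
Every other row $u$ says that $p_{u+1}=p_{u-1}$. Now walk around the cycle in steps
of two. As $S$ is odd, the walk visits every node once before it closes, and $\vec p$
can change only when the walk jumps over an endpoint of an offending edge. These
jumps cut the walk into blocks on which $\vec p$ is constant.

\textit{Case (i): an edge $i\to j$ violates~\eqref{eq:C1}.}
Here $d(i,j)$ is even and $d(j,i)$ is odd. The blocks of the walk, with the values of
$\vec p$ written below them, are
\[
\underbrace{i+1,\dots,j-1}_{\alpha}\ ,\qquad
\underbrace{j+1,\dots,i,\dots,j,\dots,i-1}_{\beta}\ .
\]
Each ellipsis stands for zero or more steps of two. By~\eqref{eq:jump}, row $i$ gives
$\alpha=\beta-2\beta=-\beta$. Since $\vec p\geq0$, it follows that $\vec p=0$, a
contradiction.

\textit{Case (ii): \eqref{eq:C1} holds, but $i\to j$ and $k\to l$
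violate~\eqref{eq:C2}.}
The cyclic order is $i,k,j,l$, and both $d(i,k)$ and $d(j,l)$ are odd. Hence $d(k,j)$
is even by~\eqref{eq:C1}, and $d(l,i)$ is odd because $S$ is odd. The blocks are
\[
\underbrace{i+1,\dots,k,\dots,j,\dots,l-1}_{\alpha}\ ,\quad
\underbrace{l+1,\dots,i,\dots,k-1}_{\beta}\ ,\quad
\underbrace{k+1,\dots,j-1}_{\gamma}\ ,\quad
\underbrace{j+1,\dots,l,\dots,i-1}_{\delta}\ .
\]
Rows $i$, $l$, and $k$ give $\alpha=\delta-2\alpha$, $\beta=\alpha+2\alpha$, and
$\gamma=\beta-2\delta$. Thus $\beta=\delta=3\alpha$ and $\gamma=-3\alpha$. Again
$\vec p\geq0$ forces $\vec p=0$, a contradiction. This completes the proof of the
Theorem. \hfill$\square$

\section{No connected coexistence networks with a degenerate kernel}
\label{sec:kernel}

\textit{Statement.}
Geiger, Knebel, and Frey excluded two-dimensional kernels for connected coexistence
networks and left higher dimensions open (Sections~4.3 and~S3 of
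Ref.~\cite{Geiger2018}). The following observation settles that question. It is a
counterpart of Kaplansky's result that a completely mixed game of value zero has a
one-dimensional kernel~\cite{Kaplansky1945}.

\begin{proposition}
Let $\mathcal N$ be a coexistence network whose underlying undirected graph is
connected. Then $\dim\mathrm{Ker}(A)=1$ for all positive weights, and $S$ is odd.
\end{proposition}

\begin{proof}
If $\dim\mathrm{Ker}(A)\geq2$, then some kernel vector $\vec q\neq0$ has a zero entry.
By connectedness, there is an edge between two nodes $u$ and $v$ with $q_u\neq0$ and
$q_v=0$. Let $\tilde A$ arise from $A$ by doubling the weight of this edge. The vector
$\tilde A\vec q$ then has exactly one nonzero entry, namely $a_{vu}q_u$ in position
$v$. For a strictly positive kernel vector $\vec p$ of $\tilde A$, we obtain
$0=-(\tilde A\vec p)^T\vec q=\vec p^T\tilde A\vec q=p_va_{vu}q_u\neq0$, a
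contradiction. Hence the kernel is one-dimensional. Antisymmetric matrices have even
rank, so $S$ is odd.
\end{proof}

\textit{Implication.}
No Hamiltonian network of even size is a coexistence network. The Theorem therefore
describes all Hamiltonian coexistence networks.

\section{Summary and conclusion}
\label{sec:summary}

\textit{Summary of the proof.}
For a Hamiltonian network of odd size, the coexistence conditions force a free node
between the endpoints of a shortest descending edge. This one fact replaces the
classification of near-perfect matchings: contraction at the free node preserves the
conditions and carries kernel vectors to kernel vectors. If a condition fails, the
cycle and at most two interior edges already give a matrix without a nonzero
nonnegative kernel vector.

\textit{Outlook.}
The Lemma relies on the order that the Hamiltonian cycle provides. Our argument does
not decide whether every connected coexistence network arises from a Hamiltonian one
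by deleting edges, which is another question raised in Ref.~\cite{Geiger2018}.

\end{document}
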